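# LOCATING A SUPERPOSITION OF PULSES FROM FEWER MEASUREMENTS THAN ONE PULSE HAS PIXELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Compressive Sensing (CS) framework of Hegde and Baraniuk, an $N$-pixel image made of $S$ separated copies of an unknown $F$-pixel pulse is acquired with $M=O(F+H)$ random measurements, where $H=S\log(N/S)$. Often, however, only the list of sources is wanted. In this paper, we determine how far the sampling bound can be lowered for that purpose. We consider Gaussian measurements of a fixed image, decoders of unlimited complexity, and dilute fields with $S\to\infty$ and $H=O(F)$. Our main result is an asymptotically exact formula, for $M$ of order $\sqrt{FH}$, for the fraction of the image energy that can be located to within one pulse width, under worst-case amplitudes and pulse shape. Without noise and for $H=o(F)$, this fraction is zero up to $M=2\sqrt{FH}$ and equals $\sqrt{1-4FH/M^2}$ beyond that point. Thus the sources can be found long before the image can be reconstructed. For pulses with vanishing autocorrelation sidelobes, the same formula gives the fraction of the image that an estimate of the spike positions and amplitudes can explain. The lower bound comes from a field with one bright source and many faint ones.

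***Index Terms***— Compressive sensing, blind deconvolution, support recovery, minimax lower bounds

## 1. INTRODUCTION

Compressive Sensing (CS) [1, 2] acquires a structured signal through a small number of random linear measurements. The number required is usually governed by the degrees of freedom of the signal. Hegde and Baraniuk [3] applied this principle to images such as star fields, in which $S$ point sources are blurred by a common unknown kernel on $F$ pixels. Their sampling bound is of order $F+H$, where $H=S\log(N/S)$, although the image has up to $SF$ nonzero pixels.

The term $F$ cannot be avoided if the image is to be reconstructed. In many applications, though, the kernel is a nuisance parameter and the goal is a catalog of sources. One might expect the catalog to cost $F$ measurements too. With fewer, any prescribed catalog almost surely fits the data exactly for some choice of kernel.

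In this paper, we show that the cost of the catalog is the *geometric mean* of $F$ and $H$, for Gaussian measurements of dilute fields with many sources and $H=O(F)$. At this scale we compute the exact minimax trade-off between the number of measurements and the fraction of the energy that is located. The result covers measurements with a constant noise level, as well as noiseless measurements with $M/F$ bounded below one. We give two exhaustive-search decoders that attain the trade-off, and we construct a random field on which no decoder does better.

Our results draw on several lines of work. To our knowledge, the guarantees for pulse fields and related bilinear models [3–6] all use at least $F$ measurements. The least-squares methods for identifying a subspace in [7, 8] likewise need as many measurements as the subspace has dimensions. On the other hand, the energy explained by $F$ Gaussian regressors can be detected and estimated from about $\sqrt F$ samples [9–11]. Related effects occur in clustering [12] and in support recovery from several vectors [13]. These results suggest the scale $\sqrt{FH}$; our contribution is the exact curve and the matching lower bound. The energy criterion and typicality decoding come from Akçakaya and Tarokh [14], and testing all subsets of a support follows Scarlett and Cevher [15]. Our lower bound uses a conditioned moment calculation in the spirit of Reeves, Xu and Zadik [16], who found the sharp threshold for binary spikes without blur.

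Section 2 reviews pulse fields and the probability estimates that we use. Section 3 states and proves the main result. Section 4 works out examples, and Section 5 discusses limitations.

## 2. PRELIMINARIES

### 2.1. Pulse fields

Images are functions on a $\sqrt N\times\sqrt N$ discrete torus with the Euclidean distance. Let $\Omega$ be the disc of diameter $d$ about the origin, and let $F=|\Omega|$. Fix $\Delta>d$. A vector $x\in\mathbb R^N$ is *separated* if it has at most $S$ nonzero entries (spikes), at mutual distances at least $\Delta$. The pulse-field model of [3] consists of the images $z=x*h$ with $x$ separated and $h$ supported in $\Omega$. We take $x\ne0$ and $\|h\|=1$. The pulses are disjoint, so $\|z\|=\|x\|$.

The *sidelobe level* of the kernel is
$$\nu(h)=\max_{\ell\ne0}|\langle h,h(\cdot+\ell)\rangle| .$$

### 2.2. Gaussian matrices

Let $B$ be an $M\times F$ standard Gaussian matrix, and put $W=BB^T/F$ and $\mu=M/F$. We use the following standard facts [17, 18].

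**(P1)** With probability at least $1-2e^{-r^2/2}$, the singular values of $B$ are at most $\sqrt F+\sqrt M+r$ and, if $M\le F$, at least $\sqrt F-\sqrt M-r$.

**(P2)** A 1-Lipschitz function of a standard Gaussian vector deviates from its median by $r$ with probability at most $2e^{-r^2/2}$. On the unit sphere of $\mathbb R^F$, the corresponding bound about the mean is $2e^{-cFr^2}$.

**(P3)** For a standard Gaussian vector $\xi$ and a symmetric matrix $A$,
$$\Pr(|\xi^TA\xi-\operatorname{tr}A|\ge r)\le2\exp\left(-c\min\{r^2/\|A\|_{HS}^2,\ r/\|A\|\}\right).$$

**(P4)** If $\mu\to\mu_0\in(0,\infty)$, the spectral distribution of $W$ converges in probability to the Marchenko–Pastur law. For $0<s<1$, the mean $g$ of $(1-s+s\lambda)^{-1}$ under that law is the unique positive solution of $1/g=1-s+s/(1+\mu_0sg)$.

Only $O(F)$ shifts contribute to $\nu(h)$. Hence, by (P2), a uniformly random unit kernel satisfies $\nu(h)\le F^{-1/3}$ with probability $1-o(1)$.

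## 3. THE LIMITS OF PULSE LOCALIZATION

### 3.1. Motivation

For a proposed spike vector, the measurements form a linear system in the $F$ kernel coefficients. When $M<F$, the residual of this system is zero and says nothing. The likelihood of the data, averaged over kernels, is still informative. For $M\ll F$, the correct spike vector has a log-likelihood ratio of about $M^2/(4F)$ against pure noise. There are about $e^H$ competing supports, which suggests a threshold at $M=2\sqrt{FH}$.

Above this threshold a decoder may still miss sources. A single bright source can account for much of the likelihood gain, leaving too little to identify the faint ones. This turns out to be the worst case.

### 3.2. Signal model

We observe $\Phi$ and
$$y=\Phi z+\sigma w,$$
where $\Phi\in\mathbb R^{M\times N}$ and $w\in\mathbb R^M$ have independent standard Gaussian entries. The noise level is described by
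$$t=\|z\|^2/(\|z\|^2+\sigma^2),$$
so $t=1$ is the noiseless case. A *decoder* knows $S,\Omega,\Delta$ and $t$, but not $\|z\|$. It may be randomized, and it outputs a vector $\hat x$ with at most $S$ nonzero entries.

**Definition 1.** *The located fraction and the explained fraction of $\hat x$ are*
$$\operatorname{loc}(\hat x)=\frac1{\|x\|^2}\sum_{p:\ \operatorname{dist}(p,\operatorname{supp}\hat x)\le d}x_p^2,\qquad \operatorname{fit}(\hat x)=1-\min_{\operatorname{supp}g\subseteq\Omega}\frac{\|z-\hat x*g\|^2}{\|z\|^2}.$$

The second score is the subspace-matching criterion of [8]. It is sensitive to the amplitudes and to the exact relative positions of the spikes. A pulse that is not located is disjoint from every $\hat x*g$, so $\operatorname{fit}\le\operatorname{loc}$.

Fix a sequence $\nu$ with $F^{-1/3}\le\nu=o(1)$, and define the minimax values
$$R_{\rm loc}=\sup_{\text{decoders}}\ \inf_{x,h}\ \mathbb E\operatorname{loc}(\hat x),\qquad R_{\rm fit}=\sup_{\text{decoders}}\ \inf_{x,\,h:\ \nu(h)\le\nu}\ \mathbb E\operatorname{fit}(\hat x).$$

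We let $S,F\to\infty$, write $H=S\log(N/S)$ with the natural logarithm, and assume that for some constant $c_0\in(0,1)$:

- **(A1)** The field is dilute: $\Delta^2\le(N/S)^{1-c_0}$.
- **(A2)** $c_0H\le F$ and $c_0\le M^2/(FH)\le1/c_0$.
- **(A3)** $t\ge c_0$ and $\min(t,M/F)\le1-c_0$.

It follows that $S+\log N=o(H)$, $H=O(M)$ and $M=O(F)$. Unless stated otherwise, the positive constants $c,C$ depend only on $c_0$.

### 3.3. Sampling bound

For $0\le s\le t$, define
$$J(s)=\frac12\max_{0\le u<1}\Big\{F\big(u+\log(1-u)\big)-M\log(1-su)\Big\},\tag1$$
and let
$$q_*=\min\{q\in[0,t]:\ J(t)-J(q)\le H\}.$$

**Theorem 1.** *Under (A1)–(A3),*
$$R_{\rm loc}=\frac{q_*}{t}+o(1)\qquad\text{and}\qquad R_{\rm fit}=\frac{q_*}{t}+o(1).$$

The theorem follows from two propositions, both under (A1)–(A3) and with $\varepsilon\in(0,1)$ fixed.

**Proposition 1.** *Suppose $0<q<t$ and $J(t)-J(q)\ge(1+\varepsilon)H$. There is a decoder with $\operatorname{loc}(\hat x)\ge q/t-\varepsilon$ with probability $1-o(1)$, uniformly in $(x,h)$. There is also a decoder with $\operatorname{fit}(\hat x)\ge q/t-\varepsilon$ with probability $1-o(1)$, uniformly over $(x,h)$ with $\nu(h)\le\nu$.*

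**Proposition 2.** *Suppose $0\le q\le t-\varepsilon$ and $J(t)-J(q)\le(1-\varepsilon)H$. There is a random nonnegative separated $x$ such that, for an independent uniformly random unit kernel, every decoder has $\mathbb E\operatorname{loc}(\hat x)\le q/t+o(1)$.*

*Proof of Theorem 1.* Lemma 1 below gives $J'(s)\ge csH$. So $J$ increases by at least $c\theta^2H$ over any interval of length $\theta$. Fix $\theta>0$. If $q_*>\theta$, Proposition 1 applies to $q=q_*-\theta$ for all small $\varepsilon$. If $q_*\le t-2\theta$, Proposition 2 applies to $q=q_*+\theta$. It bounds both minimax values, because $\operatorname{fit}\le\operatorname{loc}$ and the random kernel has $\nu(h)\le\nu$ with probability $1-o(1)$. In the remaining cases the trivial bounds $0$ and $1$ suffice. Let $\theta\to0$. □

### 3.4. Likelihood estimates

We say that an event is *overwhelming* if it fails with probability at most $e^{-c'H}$ for large $H$. Here $c'>0$ may depend on $c_0$ and on fixed accuracy parameters. Any $e^{o(H)}$ such events hold together with probability $1-o(1)$.

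Put $\Sigma_s=(1-s)I+sW$. The first lemma identifies $J$. For $M$ proportional to $F$, its limit is a form of the log-determinant formula of Verdú and Shamai [19].

**Lemma 1.** *(a) $J$ is convex, $J(0)=0$, and $csH\le J'(s)\le CH$ on $[0,t]$. Reducing $M$ by $\eta M$ changes $J$ by at most $C\eta H$. If $\mu\to0$, then $J(s)=s^2M^2/(4F)+o(H)$.*

*(b) There is a constant $c_1>0$ such that, for fixed $\varepsilon>0$ and each $s\in[0,t]$, the following event is overwhelming:*
$$\|W-I\|\le C\sqrt\mu,\quad\Sigma_s\succeq c_1I,\quad|\operatorname{tr}(W-I)|\le\varepsilon H,\quad\left|\tfrac12\log\det\Sigma_s+J(s)\right|\le\varepsilon H.$$

*Proof.* (a) $J$ is a maximum of convex functions of $s$. The maximizer in (1) is the unique $u\in[0,1)$ with
$$u(1-su)=\mu s(1-u).\tag2$$
Hence $\mu s/(1+\mu s)\le u\le\mu s$, and (A3) gives $1-su\ge c_0$. The claims follow from
$$J'(s)=\frac{Mu}{2(1-su)},\qquad\frac{\partial J}{\partial M}=-\frac12\log(1-su).$$

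(b) The first two bounds follow from (A3) and (P1) with $r=c_0\sqrt M/2$. The third follows from (P3). For the fourth, let
$$\Psi(B)=-\frac12\sum_i\log\max\{c_1,\ 1-s+s\lambda_i(W)\}.$$
Each summand is a $C$-Lipschitz function of a singular value of $B/\sqrt F$. The vector of singular values is 1-Lipschitz in the Hilbert–Schmidt norm, so $\Psi$ is $C\sqrt\mu$-Lipschitz. By (P2), it suffices to show that its median is $J(s)+o(H)$. We show that $-\frac12\log\det\Sigma_s=J(s)+o(H)$ in probability along any subsequence on which $s$ and $\mu$ converge.

If $\mu\to\mu_0>0$, then $H$ is of order $M$ and we use (P4). By (2), $g=1/(1-su)$. The derivative in $s$ of the mean of $-\log(1-s+s\lambda)$ is therefore $(g-1)/s=u/(1-su)=2J'(s)/M$. Integrating from $0$ proves the claim.

If $\mu\to0$, then $\|W-I\|\to0$ in probability, and
$$-\log\det\Sigma_s=-s\operatorname{tr}(W-I)+(s^2/2+o(1))\|W-I\|_{HS}^2 .$$
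The squared norm has mean $M(M+1)/F$. Its variance is $O(M^3/F^2)$, since the squared entries have variance $O(F^{-2})$ and are independent unless they share an index. Part (a) finishes the proof. □

Let $P_s$ be the law of $(B,y)$ when $y=\sqrt s\,Bh+\sqrt{1-s}\,w$ and $h$ is uniform on the unit sphere. Write $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$, and write the conditional density of $y$ given $B$ under $P_s$ as $L_s(B,y)\varphi_I(y)$. Define
$$G_s(B,y)=(\det\Sigma_s)^{-1/2}\left(\frac{y^T\Sigma_s^{-1}y}{\|y\|^2}\right)^{-M/2}.$$
This is the density of the direction of a $\mathcal N(0,\Sigma_s)$ vector relative to the uniform distribution. With $B'$ an independent copy of $B$ and $0\le\alpha\le1$, put
$$G^\alpha(B,y)=\mathbb E_{B'}\,G_t(\sqrt\alpha B+\sqrt{1-\alpha}B',\,y),\qquad U(B,y)=\frac1M\left(\frac{\|B^Ty\|^2}{\|y\|^2}-F\right).$$
The statistic $U$ is a variant of the estimators in [10, 11].

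The statistics $G_s$, $G^\alpha$ and $U$ do not depend on the scale of $y$. All the functions just defined are invariant under orthogonal transformations of $B$ on the right. The next lemma therefore holds for any fixed unit $h$ as well.

**Lemma 2.** *Fix $\varepsilon>0$. For each $r,s\in[0,t]$ and $\alpha\in[0,1]$, the following events are overwhelming under $P_s$.*

*(a) Both $\log G_r$ and $\log(\varphi_{\Sigma_r}(y)/\varphi_I(y))$ lie within $(C|r-s|+\varepsilon)H$ of $J(r)$.*

*(b) Both $\log L_s$ and $\log G^\alpha$ are at most $J(s)+\varepsilon H$.*

*(c) $|U-s|\le\varepsilon$.*

*Proof.* We work on the events of Lemma 1(b). It suffices to prove the bounds with $C\varepsilon$ in place of $\varepsilon$.

(a) Put $D=I-\Sigma_r^{-1}$, so $\|D\|\le C\sqrt\mu$. Write $h=k/\|k\|$ with $k\sim\mathcal N(0,I/F)$, and let $y'=\sqrt s\,Bk+\sqrt{1-s}\,w$. With overwhelming probability,
$$\|Bh\|\le2\sqrt M,\qquad\tfrac12\sqrt M\le\|y\|\le2\sqrt M,\qquad\big|\|k\|-1\big|\le\varepsilon\sqrt{H/F}.$$
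In that case $|y^TDy-y'^TDy'|\le C\varepsilon M\sqrt{\mu H/F}\le C\varepsilon H$.

Given $B$, we have $y'\sim\mathcal N(0,\Sigma_s)$. The mean of $y'^TDy'$ is
$$\operatorname{tr}(D\Sigma_s)=r\operatorname{tr}(W-I)+(s-r)\operatorname{tr}\big(D(W-I)\big),$$
which is at most $C(\varepsilon+|r-s|)H$ in absolute value. The matrix $\Sigma_s^{1/2}D\Sigma_s^{1/2}$ has norm at most $C$ and squared Hilbert–Schmidt norm at most $CH$. By (P3), $|y^TDy|\le C(\varepsilon+|r-s|)H$ with overwhelming probability.

The two logarithms in (a) differ from $-\frac12\log\det\Sigma_r$ by $-\frac M2\log(1-y^TDy/\|y\|^2)$ and by $\frac12y^TDy$, respectively. Both differences are $O(|y^TDy|)$, because $c_1I\preceq\Sigma_r\preceq CI$.

(b) We first show that
$$L_s\varphi_I\le CF\varphi_{\Sigma_s}.\tag3$$
Let $\pi$ be the density of $\|k\|^2$. Conditioning on $\|k\|^2=1$ turns $y'$ into $y$. Bayes' formula thus gives $L_s\varphi_I=\varphi_{\Sigma_s}\,\pi(1\mid B,y'=y)/\pi(1)$, and $\pi(1)\ge c$ by Stirling's formula.

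The posterior of $k$ is Gaussian, and at least two of its covariance eigenvalues are at least $c/F$. Indeed, if $\mu\le1-c_0$, the covariance equals $I/F$ on $\ker B$. Otherwise $s\le1-c_0$, and the covariance is $(FI+\frac s{1-s}B^TB)^{-1}\succeq cI/F$. The corresponding two coordinates have joint density at most $CF$, so the sum of their squares has density at most $CF$. Adding the squares of the other, independent coordinates preserves this bound.

This proves (3) at almost every radius near one. It holds at radius one because the density of $y'$ given $\|k\|=a$ is continuous in $a$. (For $s=1$ that density is proportional to $a^{-M}(1-y^T(BB^T)^{-1}y/a^2)_+^{(F-M-2)/2}$.)

Since $\log F=o(H)$, (3) and (a) give the bound on $L_s$. Integrating (3) along rays shows that the direction of $y$ has conditional density at most $CFG_s$. The function $G^\alpha$ is also a probability density on directions. Hence
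$$\Pr(G^\alpha>e^{\varepsilon H}G_s\mid B)\le CFe^{-\varepsilon H},$$
and (a) gives the bound on $G^\alpha$.

(c) Splitting $B$ along $h$ and $h^\perp$ gives
$$\|B^Ty\|^2/\|y\|^2=(\sqrt s\|y\|+\sqrt{1-s}\,\xi)^2+\chi^2_{F-1},$$
where $\xi$ is standard Gaussian. Apply (P3) and $M^2/F\ge c_0H$. □

We now return to images. Our decoders will be scale invariant, so we normalize $\|z\|^2=t$ and $\sigma^2=1-t$.

For a separated $v\ne0$, let $X_v$ be the $N\times F$ matrix of the map $g\mapsto v*g$. Then $X_v^TX_v=\|v\|^2I$. Put
$$B_v=\Phi X_v/\|v\|,\qquad f(v)=\|X_v^Tz\|^2/\|v\|^2=t\operatorname{fit}(v).$$
The pair $(B_v,y)$ has the law $P_{f(v)}$ with a fixed unit kernel, so Lemma 2 applies to it. By convention, $f(0)=0$ and $B_0$ is an independent Gaussian matrix. If $\operatorname{supp}v\subseteq\operatorname{supp}x$, then
$$f(v)=\langle v,x\rangle^2/\|v\|^2.\tag4$$

For a separated unit vector $v$ and a set $A$ of its spikes, let $v_A$ be its restriction to $A$, and write
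$$G(v)=G_t(B_v,y),\qquad G(v\mid A)=G^{\|v_A\|^2}(B_{v_A},y).$$
Call $v$ *regular* if the matrix $\Sigma_t$ built from $B_v$ is at least $c_1I$. With $v'=v-v_A$, we have
$$B_v=\|v_A\|B_{v_A}+\|v'\|B_{v'}.$$
If $X_{v'}^Tz=0$, then $B_{v'}$ is independent of $(B_{v_A},y)$, and so
$$\mathbb E[G(v)\mid B_{v_A},y]=G(v\mid A).\tag5$$
Slightly misplaced pulses overlap the true ones and violate this orthogonality. The next two lemmas deal with them.

**Lemma 3.** *Suppose that $f(v_A)<1$ and that $\kappa=\|X_{v'}^Tz\|/\sqrt{1-f(v_A)}$ is at most a sufficiently small constant. There is a random variable $\tilde G\ge0$ with $\mathbb E[\tilde G\mid B_{v_A},y]=G(v\mid A)$ such that, outside an event of probability $e^{-3H}$,*
$$v\text{ regular}\ \Longrightarrow\ G(v)\le e^{C\kappa H}\tilde G.$$

*Proof.* By (5) we may assume $\kappa>0$. Let $g$ be the unit vector along $X_{v'}^Tz$. The matrix $B_{v'}(I-gg^T)$ is independent of $(B_{v_A},y,B_{v'}g)$. Put
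$$r=\frac{y-\mathbb E[y\mid B_{v_A}]}{\sqrt{1-f(v_A)}},\qquad\rho=\frac\kappa{\|v'\|}.$$
Gaussian regression in each row gives $B_{v'}g=\rho r+\sqrt{1-\rho^2}\,\xi$, with $\xi$ standard Gaussian and independent of $(B_{v_A},y)$. If $\rho=1$, draw $\xi$ afresh.

The matrix $B'=B_{v'}(I-gg^T)+\xi g^T$ is then standard Gaussian and independent of $(B_{v_A},y)$. Let $\tilde B=\|v_A\|B_{v_A}+\|v'\|B'$ and $\tilde G=G_t(\tilde B,y)$. This variable has the required conditional mean.

We have $B_v-\tilde B=ag^T$, where $a$ has independent centered Gaussian entries of variance at most $2\kappa^2$. Outside an event of probability $e^{-3H}$, both $\|a\|\le C\kappa\sqrt M$ and $\|B_vg\|\le C\sqrt M$. Then $\|\tilde W-W\|\le C\kappa\mu$. For regular $v$ this gives
$$(1-C\kappa\mu)\Sigma_t\preceq\tilde\Sigma_t\preceq(1+C\kappa\mu)\Sigma_t.$$
So $\log G_t$ changes by at most $C\kappa\mu M\le C\kappa H$. □

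**Lemma 4.** *Let $v$ be a separated unit vector and $\beta>0$. There is a set $\Lambda$ of at most $9/\beta$ shifts, each of length at most $d$, with the following property. If $A$ contains all spikes of $v$ in $\operatorname{supp}x+\Lambda$, then*
$$\|X_{v-v_A}^Tz\|^2\le9\beta+81\nu(h).$$

*Proof.* For any separated $v'$, the vector $X_{v'}^Tz$ is the restriction to $\Omega$ of $\sum_{|\ell|\le d}b_\ell\,h(\cdot+\ell)$, where $b_\ell=\sum_pv'_{p+\ell}x_p$. Hence
$$\|X_{v'}^Tz\|^2\le\sum_{|\ell|\le d}b_\ell^2+\nu(h)\Big(\sum_{|\ell|\le d}|b_\ell|\Big)^2.\tag6$$
Let $a_\ell=\sum_p|v_{p+\ell}x_p|$. By comparing areas, a disc of radius $d$ contains at most nine spikes of a separated vector. Cauchy–Schwarz then gives $\sum_{|\ell|\le d}a_\ell\le9$. Take $\Lambda=\{\ell:|\ell|\le d,\ a_\ell\ge\beta\}$. For $v'=v-v_A$, we have $b_\ell=0$ on $\Lambda$ and $|b_\ell|\le a_\ell<\beta$ for the other shifts in (6). □

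### 3.5. Recovery algorithms

Let $q$ and $\varepsilon$ be as in Proposition 1. Set $\delta=\varepsilon/10$, and let $\eta>0$ be a constant that is small in terms of $\delta$ and $c_0$.

For each $k\le S$, fix an $\eta$-net of the unit sphere of $\mathbb R^k$ with at most $(3/\eta)^k$ points. A *candidate* is a net point placed, in raster order, on $k$ pixels at mutual distances at least $\Delta$. There are at most $(eN/S)^S(3/\eta)^S=e^{H+o(H)}$ candidates. If a step below has no solution, the decoder returns $0$.

> **Algorithm 1: Locating the pulses**
>
> 1. Accept each candidate $v$ for which $\log G(v)\ge J(t)-\delta H$ and, for every set $A$ of its spikes, $\log G(v\mid A)\le J(t\|v_A\|^2)+\delta H$.
> 2. Find a set $T$ of at most $S$ pixels such that every accepted candidate has at least a fraction $q/t$ of its energy within distance $d$ of $T$.
> 3. Return the indicator vector of $T$.

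> **Algorithm 2: Estimating positions and amplitudes**
>
> 1. Set aside $\lceil\eta M\rceil$ measurements.
> 2. Using the other measurements and their function $J$, find a regular candidate $v$ with $\log G(v)\ge J(t)-\delta H$.
> 3. Return the nonzero restriction $v_A$ that maximizes $U(B_{v_A},y)$ on the measurements set aside.

*Proof of Proposition 1.* Let $v^0$ be a candidate supported in $\operatorname{supp}x$ with $\|v^0-x/\sqrt t\|\le\eta$. By (4),
$$\big|f(v^0_A)-t\|v^0_A\|^2\big|\le2\eta\quad\text{for all }A.$$
There are at most $2^S=e^{o(H)}$ sets $A$. By Lemmas 1 and 2, $v^0$ is regular and accepted with probability $1-o(1)$.

*Algorithm 1.* For each candidate $v$, let $A$ consist of its spikes within distance $d$ of $\operatorname{supp}x$. Then (5) holds. Markov's inequality and a union bound show that, with probability $1-o(1)$, every candidate satisfies
$$\log G(v)\le\log G(v\mid A)+(1+\delta)H.$$
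For an accepted candidate it follows that
$$J(t\|v_A\|^2)\ge J(t)-(1+3\delta)H>J(q),$$
and so $\|v_A\|^2>q/t$. Thus $T=\operatorname{supp}x$ is feasible in Step 2. Whichever feasible $T$ is chosen, it covers a fraction $q/t$ of the energy of $v^0$. It therefore covers a fraction at least $q/t-2\eta$ of the energy of $x$.

*Algorithm 2.* By Lemma 1(a), the retained measurements satisfy $J(t)-J(q)\ge(1+\varepsilon/2)H$. The argument for $v^0$ shows that Step 2 has a solution with probability $1-o(1)$.

Fix a small constant $\beta$. For each candidate $v$, take $\Lambda$ from Lemma 4 and let $A$ be the set of its spikes in $\operatorname{supp}x+\Lambda$. Call $v$ *bad* if $f(v_A)<q$. We show that no bad candidate passes Step 2.

The vector $v_A$ is determined by a net point, a subset of its coordinates, the set $\Lambda$, and a subset of $\operatorname{supp}x+\Lambda$. It therefore takes only $e^{O(S+\log N)}=e^{o(H)}$ values. Also, $G(v\mid A)$ depends on $v$ only through $v_A$. By Lemma 2(b), with probability $1-o(1)$ every bad candidate satisfies
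$$\log G(v\mid A)\le J(q)+\delta H.$$

Since $J'\le CH$, we have $1-q\ge t-q\ge c$. For a bad candidate, Lemma 4 then gives $\kappa\le C\sqrt{\beta+\nu}$. Choose $\beta$ so small that Lemma 3 applies with a factor at most $e^{\delta H}$. Apply Markov's inequality to $\tilde G$ and take a union bound. With probability $1-o(1)$, every regular bad candidate has
$$\log G(v)\le J(q)+(1+3\delta)H<J(t)-\delta H.$$

The candidate chosen in Step 2 thus has a restriction with $f(v_A)\ge q$. Its at most $2^S$ restrictions are independent of the measurements set aside. Those measurements satisfy (A1)–(A3) with a smaller $c_0$. By Lemma 2(c), $U$ estimates $f$ to within $\eta$ on all the restrictions, with probability $1-o(1)$. The output then has $\operatorname{fit}\ge(q-2\eta)/t\ge q/t-\varepsilon$. □

### 3.6. Lower bound

*Proof of Proposition 2.*

**The field.** Choose $S$ square cells, each of $K$ pixels with $cN/S\le K\le N/S$, at mutual distances at least $c\sqrt{N/S}$. By (A1), these distances are much larger than $\Delta$. Put $m=S-1$.

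In cell $0$, place a *guide* spike of amplitude $\sqrt q$ at a fixed pixel. In each cell $j=1,\dots,m$, place a *faint* spike of amplitude $\sqrt{(t-q)/m}$ at an independent uniform pixel $p_j$. Let $h$ be uniform on the unit sphere.

Draw $x'$, with faint positions $p'_j$, from the posterior of $x$ given $(\Phi,y)$, conditionally independently of $(x,h)$. Let
$$Q=\#\{j\ge1:\operatorname{dist}(p_j,p'_j)\le2d\}.$$
We will show that $\Pr(Q\ge\theta m)\to0$ for every fixed $\theta>0$. Let $\delta>0$ be a small constant, chosen last. In this proof $C$ may depend on $\varepsilon$, but not on $\delta$.

**The posterior.** Write $L(x')=L_t(B_{x'},y)$, and let $Z$ be the average of $L$ over the prior. The posterior has density $L/Z$ relative to the prior, and $Z\varphi_I$ is the density of $y$ given $\Phi$.

Build $\Sigma_q$ from the columns of $\Phi$ in the window of the guide. Since $\varphi_{\Sigma_q}$ is a probability density,
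$$\Pr\big(Z\varphi_I(y)\le e^{-\delta H}\varphi_{\Sigma_q}(y)\big)\le e^{-\delta H}.$$
By (4) and Lemma 2(a), it follows that with probability $1-o(1)$,
$$\log Z\ge J(q)-2\delta H.\tag7$$

Put $v=x'/\sqrt t$. Call $x'$ *typical* if $v$ is regular and
$$\log L(x')\le J(t)+\delta H,\qquad\log G(v)\ge J(t)-\delta H,$$
$$\log G(v\mid A)\le J(\|x'_A\|^2)+\delta H\quad\text{for every set }A\text{ of spikes}.$$
By (4) and Lemmas 1 and 2, the true $x$ is typical with probability $1-o(1)$. The triples $(x,\Phi,y)$ and $(x',\Phi,y)$ have the same law, so the posterior sample is typical with the same probability.

**The weight of one configuration.** Fix $(x,h)$ with $\nu(h)\le\delta$, which excludes only probability $o(1)$. For each fixed configuration $x'$, take $\Lambda$ from Lemma 4 with $\beta=\delta$. Let $A$ consist of the guide (if $q>0$) and the faint spikes with $p'_j-p_j\in\Lambda$. Let $k$ be the number of these faint spikes. The cells are far apart, so $A$ meets the requirement of Lemma 4.

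Let $\mathcal C$ be the event that no exceptional event of Lemma 3 occurs, over all the pairs $(v,A)$ just defined to which that lemma applies. There are at most $K^m\le e^H$ pairs, so $\Pr(\mathcal C)=1-o(1)$. We claim that
$$\mathbb E\big[L(x')\,\mathbf 1\{x'\text{ typical}\}\,\mathbf 1_{\mathcal C}\ \big|\ x,h\big]\le\exp\Big(J(q)+(1-\tfrac\varepsilon2)\tfrac kmH+C\sqrt\delta H\Big).\tag8$$

If $k/m\ge1-\varepsilon/2$, this follows from the typicality bound on $L$, since $(1-\varepsilon/2)^2\ge1-\varepsilon$.

Otherwise, put $s=\|x'_A\|^2=q+(t-q)k/m$, so that $s\le1-\varepsilon^2/2$. The range of $X_{v_A}$ is orthogonal to all true pulses outside the cells of $A$, and the true pulses in those cells have total energy $s$. Hence $f(v_A)\le s$, and Lemma 4 gives $\kappa\le C\sqrt\delta$. By typicality and Lemma 3, the variable in (8) is at most
$$e^{C\sqrt\delta H}\,\tilde G\ \mathbf 1\{G(v\mid A)\le e^{J(s)+\delta H}\}.$$
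The indicator depends only on $(B_{v_A},y)$. Conditioning on this pair bounds the expectation by $e^{J(s)+C\sqrt\delta H}$. Convexity gives $J(s)\le J(q)+(k/m)(1-\varepsilon)H$, which proves (8).

**Summing over configurations.** Since $H/m=(1+o(1))\log K$, we eventually have $e^{(1-\varepsilon/2)kH/m}\le K^{(1-\varepsilon/3)k}$. Put $\gamma=\min(\varepsilon/4,c_0/2)$, and use $\mathbf 1\{Q\ge\theta m\}\le K^{\gamma(Q-\theta m)}$. Then (7) and (8) give
$$\Pr(Q\ge\theta m)\le o(1)+e^{C\sqrt\delta H}K^{-\gamma\theta m}\max_x\sum_{|\Lambda|\le9/\delta}\mathbb E_{x'\sim\text{prior}}\,K^{(1-\varepsilon/3)k_\Lambda+\gamma Q},$$
where $k_\Lambda=\#\{j:p'_j-p_j\in\Lambda\}$.

There are at most $(N+1)^{9/\delta}=e^{o(H)}$ sets $\Lambda$. For each of them the expectation factors over the cells. By (A1), each factor is at most
$$1+(9/\delta)K^{\gamma-\varepsilon/3}+Cd^2K^{\gamma-1}=1+o(1).$$
Therefore
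$$\Pr(Q\ge\theta m)\le o(1)+\exp\big((C\sqrt\delta-\gamma\theta+o(1))H\big).$$
This tends to zero for small $\delta$. Since $Q\le m$, we conclude that $\mathbb EQ=o(S)$.

**Decoders.** Condition on the data and on the decoder's random choices, and let $T=\operatorname{supp}\hat x$. Assign every pixel within distance $d$ of $T$ to a nearest point of $T$. This gives at most $S$ disjoint regions of diameter at most $2d$, each meeting at most one cell.

Let $\pi_i$ be the posterior probability that region $i$ contains a faint spike. Since $x$ and $x'$ are conditionally independent, $\sum_i\pi_i^2\le\mathbb E[Q\mid\Phi,y]$. By Cauchy–Schwarz, the expected number of faint spikes located is
$$\mathbb E\sum_i\pi_i\le\sqrt{S\,\mathbb EQ}=o(S).$$
The faint spikes thus contribute $o(1)$ to $\mathbb E\operatorname{loc}(\hat x)$, and the guide contributes at most $q/t$. □

## 4. EXAMPLES

**Wide pulses.** Both minimax values are nondecreasing in $M$, since a decoder may discard measurements. Theorem 1 and Lemma 1(a) therefore give the following.

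**Corollary 1.** *Suppose $S,F\to\infty$, (A1) holds, $H=o(F)$, and there is no noise. Then for every sequence $M$, both $R_{\rm loc}$ and $R_{\rm fit}$ equal*
$$\sqrt{\left(1-\frac{4FS\log(N/S)}{M^2}\right)_+}+o(1).$$

| $M/(2\sqrt{FH})$ | $\le1$ | 1.25 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|---|
| Limiting fraction | 0 | 0.60 | 0.75 | 0.87 | 0.94 | 0.98 |

For instance, take $F\sim N^{1/2}$, $S\sim N^{1/10}$ and $\Delta=3d$. The sampling bound of [3] is of order $N^{1/2}$. Locating 99% of the energy takes order $N^{3/10}\sqrt{\log N}$ measurements, and no smaller order suffices.

The image itself remains out of reach here. Even if $x$ is revealed, the data do not determine the sign of the component of a uniformly random $h$ in $\ker B_x$. Every image estimate thus has relative mean squared error at least $1-M/F$, which tends to one.

**Exact positions and amplitudes.** Suppose $\Delta>2d$ and $\hat x$ is separated, and scale $x$ and $\hat x$ to unit norm. Each spike of either vector has at most one partner within distance $d$, so $\sum|b_\ell|\le1$ in (6). It follows that
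$$\max_\ell|\langle\hat x(\cdot+\ell),x\rangle|\ge\operatorname{fit}(\hat x)-\nu(h).$$
In the setting of Corollary 1, and for kernels with vanishing sidelobes, Algorithm 2 therefore performs blind deconvolution with $O(\sqrt{FH})=o(F)$ measurements. It recovers $x$ to any fixed relative accuracy, up to a scalar and a common shift.

**Pulses of moderate width.** Without noise, (1) gives
$$J(1)=\tfrac12\big[M+(F-M)\log(1-M/F)\big].$$
Localization begins when this quantity exceeds $H$. For $H=F/20$, that happens at $M\approx0.41F$. Since $J(1)<F/2$, both minimax values tend to zero whenever $H\ge F/2$ and (A1)–(A3) hold. In that range the term $F$ in the bound of [3] is needed, with constant one, even to locate a small fixed fraction of the energy.

## 5. DISCUSSION

We have computed the minimax accuracy with which the sources of a dilute pulse field can be located from order $\sqrt{FH}$ Gaussian measurements. For this task the additive bound $F+H$ improves to the geometric mean, and it cannot be improved further. A single guide source among equally faint ones is asymptotically the hardest field at every sampling rate and noise level covered by the theorem.

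The results have three limitations. First, they hold for each fixed image, and not for all images at once. This is unavoidable when $M<F$, since for any matrix and any $x$ some nonzero kernel gives $\Phi(x*h)=0$. Second, the lower bound concerns Gaussian matrices and does not constrain measurements designed around the pulse geometry. Third, our decoders search exponentially many candidates, and we make no claim about polynomial time.

The formula for $R_{\rm loc}$ covers every kernel, whereas the formula for $R_{\rm fit}$ requires vanishing sidelobes. We have not determined the minimax explained fraction over all kernels.
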